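# Risk-aware Stochastic Shortest Path by Scalar Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meggendorfer (2022) showed that the optimal *conditional value-at-risk* (CVaR) of a *stochastic shortest path* (SSP) problem can be computed exactly in exponential time, and proposed a value iteration on Pareto polygons for this task. We give a short proof, directly for general integer costs, in which each polygon is replaced by a single number. It consists of one finite difference, one induction, and an exchange of two minima. The same argument proves the original iteration correct. That iteration runs in exponential time if its polygons are stored as linear systems, but can take doubly exponential time if their vertices are listed.

## 1 Introduction

In an SSP problem, a controller steers a *Markov decision process* (MDP) to a set of goal states and pays for each action on the way. A small expected cost does not rule out rare, very expensive runs. A cautious controller may therefore minimize CVaR, the mean cost of the worst fraction $t$ of all runs.

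The main result of Meggendorfer (2022, Thm. 4) is that a value iteration terminates, returns the optimal CVaR, and takes exponential time. Its proof treats a number $n$ as a guess for the *value-at-risk* (VaR), and minimizes the expected cost in excess of $n$ *subject to* exceeding $n$ with probability at most $t$. This constraint makes the problem two-dimensional. However, it can be dropped, since a wrong guess never underestimates CVaR. What remains is a scalar recursion, and the guess $n=0$ already bounds the number of iterations.

**Related Work.** The original proof uses a compactness argument for the existence of optimal policies, a tail bound for Markov chains, and a structure theory of Pareto sets. As reported there (Remark 4), Piribauer (2021, Thm. 3.33) obtains the exponential bound by a translation to the setting of Křetínský and Meggendorfer (2018), who combine VaR guessing with linear programming. Piribauer and Baier (2020) treat the opposite tail using saturation points.

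Both of our lemmas are instances of known ideas. Lemma 1 is the integer case of the formula of Rockafellar and Uryasev (2000, 2002). Combining it with a cost counter and exchanging the minima is due to Bäuerle and Ott (2011), whose approach is closest to ours. Uğurlu (2017) extends it to unbounded infinite horizon costs, and Wang, Kallus, and Sun (2023) as well as Chávez and Li (2026) give finite horizon versions. In this line of work the counter is real-valued, and infinite horizons are handled by limit or fixed-point arguments. Switching to an expectation-optimal policy beyond a cost bound is also familiar, see Meggendorfer (2022, Lemma 3) or Baier, Piribauer, and Starke (2024).

**Contributions & Novelty.** We observe that these ideas give a *finite* and *exact* recursion for SSP: every action uses up part of a budget, and once the budget is spent, only the classical SSP problem is left. This proves the result (Theorem 1) without compactness, tail bounds, polygons, or limits of finite horizon problems. The only result we import for it is the solution of classical SSP.

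We then recover the theorem for the original Pareto iteration (Theorem 2). Its time bound needs a proviso on how Pareto sets are stored. Proposition 1, which to our knowledge is new, shows that the bound is false for explicit vertex lists.

## 2 Preliminaries

An MDP consists of finite sets $S$ of states and $A$ of actions, an initial state $\hat s$, non-empty sets $A(s)\subseteq A$ of available actions, transition probabilities $\Delta(s,a,s')$, and costs $C(s,a)\in\mathbb N_0$. A *policy* $\pi$ may randomize and depend on the entire history. We write $\Pr^\pi_s$ and $\mathbb E^\pi_s$ for probability and expectation under $\pi$ from state $s$, omitting $s$ when it is $\hat s$. The total cost of a run is $R\in\mathbb N_0\cup\{\infty\}$, and $u^+:=\max(u,0)$.

**Assumptions.** We work in the setting of Meggendorfer (2022). The goal states $\mathcal G\subseteq S$ are absorbing, $C(s,a)=0$ holds exactly when $s\in\mathcal G$, and some policy reaches $\mathcal G$ almost surely from every state. The threshold satisfies $0<t<1$. In statements on running time, all numbers are rationals written in binary, and $L$ is the input length.

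**Stochastic Shortest Path (SSP).** Let $e(s):=\inf_\pi\mathbb E^\pi_s[R]$. Under our assumptions, $e$ is finite, and one deterministic memoryless policy $\sigma$ attains it in all states (Bertsekas and Tsitsiklis 1991). Both can be computed in polynomial time by linear programming (Puterman 1994, Chp. 7; Khachiyan 1979). In particular, each $e(s)$ is a rational with $\mathrm{poly}(L)$ bits.

**Conditional Value-at-Risk (CVaR).** If $\mathbb E^\pi[R]=\infty$, then $\mathrm{CVaR}_t(\pi)=\infty$. Otherwise, let $v=\mathrm{VaR}_t(\pi)$ be the least $n\in\mathbb N_0$ with $\Pr^\pi[R>n]\le t$, and set

$$
\mathrm{CVaR}_t(\pi):=\tfrac1t\Big(\mathbb E^\pi[R\cdot\mathbf 1_{R>v}]+\big(t-{\Pr}^\pi[R>v]\big)\,v\Big)
= v+\tfrac1t\,\mathbb E^\pi[(R-v)^+]. \tag{1}
$$

**Problem Statement.** The task is to compute $c^*:=\inf_\pi\mathrm{CVaR}_t(\pi)$.

## 3 Budgets & Total Cost

We think of $n$ as a *budget* and of $(R-n)^+$ as the *excess* over it. We first consider a fixed policy, then optimize the policy for a fixed budget, and finally optimize the budget.

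### Markov Chains

Fix a policy $\pi$, so that the system is purely stochastic. Replacing $v$ on the right of (1) by an arbitrary budget gives

$$F^\pi(n):=n+\tfrac1t\,\mathbb E^\pi[(R-n)^+].$$

No budget does better than the VaR.

**Lemma 1** (Rockafellar and Uryasev). *We have $\mathrm{CVaR}_t(\pi)=\min_{n\in\mathbb N_0}F^\pi(n)$.*

*Proof.* If $\mathbb E^\pi[R]=\infty$, both sides are infinite. Otherwise $R$ is almost surely an integer, so

$$F^\pi(n+1)-F^\pi(n)=1-\tfrac1t\,{\Pr}^\pi[R>n]. \tag{2}$$

This is negative exactly for $n<v=\mathrm{VaR}_t(\pi)$. Hence the minimum is $F^\pi(v)$, which equals $\mathrm{CVaR}_t(\pi)$ by (1). ∎

### Markov Decision Processes

For a fixed budget, it remains to minimize the expected excess. For $n\in\mathbb Z$, define

$$
w_n(s):=\begin{cases}
e(s)-n & \text{if } n\le 0,\\
0 & \text{if } n>0,\ s\in\mathcal G,\\
\displaystyle\min_{a\in A(s)}\sum_{s'\in S}\Delta(s,a,s')\,w_{n-C(s,a)}(s') & \text{if } n>0,\ s\notin\mathcal G.
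\end{cases}\tag{3}
$$

The recursion is well-founded because $C(s,a)\ge1$ in the last case.

It also defines a deterministic policy $\pi_n$, which tracks the remaining budget $b$, i.e. $n$ minus the cost paid so far. While $b>0$ and $s\notin\mathcal G$, it plays a fixed action attaining the minimum for $w_b(s)$. Afterwards, it follows $\sigma$.

**Lemma 2.** *For all $n\in\mathbb Z$, states $s$, and policies $\pi$, we have $\mathbb E^\pi_s[(R-n)^+]\ge w_n(s)$, with equality for $\pi=\pi_n$.*

*Proof.* For $n\le0$ we have $(R-n)^+=R-n$, so the claim is the optimality of $\sigma$. For $n>0$ we use induction on $n$. If $s\in\mathcal G$, then $R=0$ and both sides vanish.

Otherwise, condition on the first action $a$ and the successor $s'$. Then $R=C(s,a)+R'$, where $R'$ is the cost of the residual policy from $s'$. Thus $(R-n)^+$ is the excess of $R'$ over the smaller budget $n-C(s,a)$. By induction, its conditional expectation is at least $w_{n-C(s,a)}(s')$. Averaging over $s'$ and $a$ gives at least the minimum in (3). The policy $\pi_n$ plays a minimizing action $a$ and continues as $\pi_{n-C(s,a)}$, so for it both estimates are equalities. ∎

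### Value Iteration

Algorithm 1 tries the budgets in increasing order. It keeps the loop and stopping rule of Meggendorfer (2022), with the number $w_n(s)$ in place of a Pareto set.

> **Algorithm 1: Scalar value iteration for CVaR**
>
> 1. Compute $e$. Set $\mathtt c\gets\infty$ and $n\gets0$.
> 2. While $n\le\mathtt c$:
>    - Compute $w_n(s)$ for all $s\in S$ by (3).
>    - Set $c_n\gets n+\frac1t\,w_n(\hat s)$.
>    - Set $\mathtt c\gets\min(\mathtt c,c_n)$ and $n\gets n+1$.
> 3. Return $\mathtt c$.

Earlier vectors are stored, and values with a negative index are read off from (3) when needed.

**Theorem 1.** *Algorithm 1 returns $c^*$ after exactly $\lfloor c^*\rfloor+1$ rounds, and $c^*\le e(\hat s)/t$. Its running time is polynomial in $L$ and $c^*$, and hence at most $2^{\mathrm{poly}(L)}$. If $m$ minimizes $c_m$, the deterministic policy $\pi_m$ is optimal.*

*Proof.* **Correctness:** By Lemmas 1 and 2,

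$$c^*=\inf_\pi\,\inf_{n\ge0}F^\pi(n)=\inf_{n\ge0}\,\inf_\pi F^\pi(n)=\inf_{n\ge0}c_n .$$

In particular, $c^*\le c_0=e(\hat s)/t$. Since $c_n\ge n$, the last infimum is attained, and any minimizer $m$ satisfies $m\le c^*$. The policy $\pi_m$ is optimal because $\mathrm{CVaR}_t(\pi_m)\le F^{\pi_m}(m)=c_m=c^*$.

**Termination:** We always have $\mathtt c\ge c^*$, so every round $n\le c^*$ is executed. This includes round $m$, after which $\mathtt c=c^*$. The loop therefore ends after round $\lfloor c^*\rfloor$.

**Runtime:** A round takes $O(|S|^2|A|)$ arithmetic operations. Let $D$ be the product of the denominators of all transition probabilities and all $e(s)$. It has $\mathrm{poly}(L)$ bits. For $n\ge0$, induction on (3) shows that $D^{n+1}w_n(s)$ is an integer, and Lemma 2 gives $0\le w_n(s)\le e(s)$. So the numbers in round $n$ have at most $(n+1)\cdot\mathrm{poly}(L)$ bits. The total time is thus polynomial in $L$ and $c^*$, where $c^*\le e(\hat s)/t\le2^{\mathrm{poly}(L)}$. ∎

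This completes the proof that value iteration computes the optimal CVaR exactly in exponential time.

**Example 1.** Let $t=0.2$ and suppose $\hat s$ has two actions. The safe one costs $4$ and reaches the goal. The risky one costs $1$ and reaches the goal with probability $0.9$; otherwise a final step of cost $10$ follows. Then $(c_0,\dots,c_4)=(10,\,6,\,6.5,\,7,\,4)$, so $c^*=4$. Although each $F^\pi$ is convex by (2), their minimum is not, and we cannot stop at its first increase.

**Remark 1.** Theorem 1 includes the existence of optimal policies (Meggendorfer 2022, Thm. 2). It also shows that randomization is unnecessary, as conjectured in Remark 2 of that paper and in line with Bäuerle and Ott (2011).

### Recovering the Pareto Iteration

The original algorithm computes, in round $n$ and for every state $s$, the *Pareto set*

$$\mathfrak P_n^s:=\big\{(p,E)\in[0,1]\times\mathbb R_{\ge0}\ \big|\ \exists\pi:\ {\Pr}^\pi_s[R\le n]\ge p,\ \ \mathbb E^\pi_s[(R-n)^+]\le E\big\}.$$

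It runs the loop of Algorithm 1 with $c_n$ replaced by

$$c_n':=n+\tfrac1t\min\{E\mid(1-t,E)\in\mathfrak P_n^{\hat s}\},\qquad\min\emptyset:=\infty.$$

We call this the *Pareto iteration*. Its correctness is now immediate. For the time bound, we describe $\mathfrak P^s_n$ by standard flow constraints, like those in the linear program of the original paper.

**Theorem 2.** *The Pareto iteration returns $c^*$ after exactly $\lfloor c^*\rfloor+1$ rounds. Each $\mathfrak P_n^s$ is the projection of the solution set of a linear system constructible in time $\mathrm{poly}(n,L)$. With this representation, the running time is polynomial in $L$ and $c^*$, and hence at most $2^{\mathrm{poly}(L)}$.*

*Proof.* **Correctness and termination:** Lemma 2 gives $c_n'\ge c_n\ge c^*$ for all $n$. Let $\pi$ be optimal and $v=\mathrm{VaR}_t(\pi)$. Then $\Pr^\pi[R\le v]\ge1-t$, so $v\le c_v'\le F^\pi(v)=c^*$. The termination argument of Theorem 1 applies with $v$ in place of $m$.

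**Runtime:** Fix $n\ge0$ and a start state $s_0$. Call a pair $(s,b)$ of a state and a remaining budget *active* if $s\notin\mathcal G$ and $1\le b\le n$. A run from $(s_0,n)$ visits each active pair at most once, and leaves the active pairs for good within $n$ steps.

Let $(s,b)$ be the first inactive pair of the run. Then $R\le n$ holds exactly if $s\in\mathcal G$ and $b\ge0$. Moreover, the conditional expected excess is at least $w_b(s)$, with equality if the policy continues with $\sigma$. Here $w_b(s)$ is given by one of the two explicit cases of (3).

Introduce a variable $q_{s,b,a}\ge0$ for each active $(s,b)$ and $a\in A(s)$, read all other $q$ as zero, and abbreviate

$$r_{s,b}:=\mathbf 1_{(s,b)=(s_0,n)}+\sum_{s'\in S,\ a\in A(s')}\Delta(s',a,s)\,q_{s',\,b+C(s',a),\,a}.$$

We claim that $(p,E)\in\mathfrak P_n^{s_0}$ if and only if some $q$ satisfies

$$
\sum_{a}q_{s,b,a}=r_{s,b}\ \text{ for all active }(s,b),\qquad
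0\le p\le\sum_{s\in\mathcal G,\ b\ge0}r_{s,b},\qquad
E\ge\sum_{(s,b)\text{ inactive}}r_{s,b}\,w_b(s).
$$

Given a witness policy, let $q_{s,b,a}$ be the probability of visiting $(s,b)$ and playing $a$ there. Then $r_{s,b}$ is the probability of visiting $(s,b)$ if this pair is active, and of it being the first inactive pair otherwise. So the constraints hold.

Conversely, given $q$, play $a$ at an active pair with probability $q_{s,b,a}/r_{s,b}$ (arbitrarily if $r_{s,b}=0$), and follow $\sigma$ at inactive pairs. By downward induction on $b$, this policy realizes the probabilities $q$. It therefore witnesses $(p,E)$.

After substituting for $r$, the system has at most $n|S||A|+2$ variables and $n|S|+3$ constraints besides $q\ge0$. Each coefficient is computable in time $\mathrm{poly}(L)$. Round $n$ writes down $|S|$ such systems and obtains $c'_n$ from one linear program, which takes time $\mathrm{poly}(n,L)$ (Khachiyan 1979). ∎

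The representation matters. The original runtime proof lists the vertices of $\mathfrak P_n^s$ and bounds their number by $O((|A||S|)^n)$. As $n$ may itself be exponential, this only gives a doubly exponential bound. The following result, proved in the Appendix, shows that such growth does occur.

**Proposition 1.** *For every $k\ge1$ there is an instance with five states, unit costs, $t=\frac12$, and input length $O(k)$, on which the Pareto sets of some executed round have at least $2^{2^k}/18$ vertices in total.*

## 4 Conclusion

The optimal CVaR of an SSP problem is $\min_{n\ge0}\big(n+w_n(\hat s)/t\big)$, where $w_n$ arises from the classical SSP values by scalar Bellman updates. This formula yields an exact algorithm, a deterministic optimal policy, and the exponential time bound. It also proves the Pareto iteration correct. Since $w_n(s)$ is the least second coordinate of a point in $\mathfrak P_n^s$, this one number is all that needs to be kept of each polygon. We have not addressed lower bounds for the problem itself.

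## A Technical Appendix

### Proofs – Size of Pareto Sets

Etessami et al. (2008) construct MDPs with $N$ states whose Pareto curves have $N^{\Omega(\log N)}$ vertices. Here, three fixed states simulate the tent map. Iterating this map is a well-known way to create exponentially many linear pieces, see e.g. Telgarsky (2016).

*Proof of Proposition 1.* **Construction:** The states are $\hat s,x,y,z$ and a goal $g$. State $\hat s$ moves to $x$ with probability $2^{-k}$ and otherwise stays. The other transitions are as follows.

| State (action) | to $x$ | to $y$ | to $z$ | to $g$ |
|---|---|---|---|---|
| $x$ ($a_1$) | $1/2$ | $0$ | $0$ | $1/2$ |
| $x$ ($a_2$) | $0$ | $1/8$ | $1/2$ | $3/8$ |
| $y$ | $1/2$ | $1/4$ | $0$ | $1/4$ |
| $z$ | $1/8$ | $1/32$ | $1/8$ | $23/32$ |

We have $e(x)=2$, $e(y)=\frac83$, and $e(z)=\frac{32}{21}$. Indeed, these values solve the Bellman equations on $\{x,y,z\}$. The solution is unique because each row reaches $g$ with probability at least $\frac14$, which makes the Bellman operator a contraction.

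Since $n+\frac1t(R-n)^+\ge R$, Lemma 1 gives $c^*\ge e(\hat s)\ge2^k$. By Theorem 2, round $n=2^k$ is executed. It thus suffices to show that $\mathfrak P_n^x$, $\mathfrak P_n^y$, and $\mathfrak P_n^z$ together have at least $2^n/18$ vertices.

**Tent map:** For $\lambda>0$, let

$$f_n^s(\lambda):=\min_{(p,E)\in\mathfrak P_n^s}\big(E+\lambda(1-p)\big)=\min_\pi\mathbb E_s^\pi\big[(R-n)^++\lambda\mathbf 1_{R>n}\big].$$

We have $f_n^g=0$. For $s\ne g$, conditioning on the first step as in Lemma 2 gives

$$f_0^s=e(s)+\lambda,\qquad f_{n+1}^s=\min_{a\in A(s)}\sum_{s'}\Delta(s,a,s')\,f_n^{s'}.$$

In terms of $X_n:=2f_n^x$, $Y_n:=f_n^y$, and $Z_n:=4f_n^z$, this reads

$$X_{n+1}=\tfrac14\min(2X_n,\ Y_n+Z_n),\qquad Y_{n+1}=\tfrac14(X_n+Y_n),\qquad Z_{n+1}=\tfrac18(2X_n+Y_n+Z_n).$$

Subtracting, we get

$$Z_{n+1}-Y_{n+1}=\tfrac18(Z_n-Y_n),\qquad X_{n+1}-Y_{n+1}=\tfrac14\min(X_n-Y_n,\ Z_n-X_n).$$

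As $Z_0-Y_0=\frac{24}7+3\lambda>0$, all differences $Z_n-Y_n$ are positive. The ratio $\theta_n:=(X_n-Y_n)/(Z_n-Y_n)$ therefore satisfies

$$\theta_0(\lambda)=\frac{4/3+\lambda}{24/7+3\lambda},\qquad \theta_{n+1}=T(\theta_n),\quad\text{where }T(\theta):=2\min(\theta,1-\theta).$$

**Counting:** The function $\theta_0$ is a diffeomorphism from $(0,\infty)$ onto $(\frac13,\frac7{18})$, an interval of length $\frac1{18}$. The iterate $T^n$ has a kink at every $j/2^n$ with $0<j<2^n$, where its slope switches between $2^n$ and $-2^n$. Hence $\theta_n=T^n\circ\theta_0$ fails to be differentiable at $2^n/18-1$ or more values of $\lambda$. At each of them, one of $f_n^x,f_n^y,f_n^z$ is not differentiable either.

By Theorem 2, $\mathfrak P_n^s$ is a polyhedron. It lies in $[0,1]\times\mathbb R_{\ge0}$, so the minimum defining $f^s_n(\lambda)$ is attained at a vertex. Thus $f_n^s$ is a minimum of affine functions, one per vertex, and has fewer kinks than $\mathfrak P_n^s$ has vertices. Summing over $s\in\{x,y,z\}$ yields at least $2^n/18$ vertices. ∎
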